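# Exact rates of normal approximation for local polynomial estimators with FARIMA-GARCH errors driven by Gaussian noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beran and Feng (2001) proved asymptotic normality of local polynomial estimators of a trend and its derivatives under FARIMA-GARCH errors with Gaussian noise and a finite fourth moment. We keep the Gaussian noise, remove the moment condition, and find the exact order of the error in the normal approximation. The main tool is a two-sided Berry–Esseen theorem, in Kolmogorov and total variation distance, for weighted sums of any strictly stationary GARCH process with Gaussian noise and a non-zero ARCH part. Whenever the FARIMA filter is defined, the estimator is asymptotically normal if and only if the GARCH coefficients sum to at most one. With $N$ observations per bandwidth, the approximation error has order $1/\log N$ when the sum equals one. When the sum is smaller, the order is a power of $N$, with logarithms in boundary cases, determined by the tail index, the memory parameter and the jumps of the equivalent kernel. We also obtain the leading error term unless the tail index is 4.

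## 1. Introduction

Let $t_i=i/n$, and suppose that we observe
$$Y_i=g(t_i)+X_i,\qquad i=1,\dots,n,\tag{1.1}$$
where
$$X_i=(1-B)^{-\delta}\phi^{-1}(B)\psi(B)\epsilon_i=\sum_{m\ge0}c_m\epsilon_{i-m},\tag{1.2}$$
$$\epsilon_i=z_ih_i^{1/2},\qquad h_i=\alpha_0+\sum_{j=1}^r\alpha_j\epsilon_{i-j}^2+\sum_{j=1}^s\beta_jh_{i-j}.\tag{1.3}$$
Here $B$ is the backshift, $|\delta|<1/2$, the polynomials $\phi,\psi$ have no zeros in the closed unit disc, and the $z_i$ are i.i.d. $N(0,1)$. Write $\tau=\sum_{j\ge1}\alpha_j+\sum_j\beta_j$. The variables $\epsilon_i$ have power tails with an index $\kappa$, which is above, equal to or below 2 according as $\tau<1$, $\tau=1$ or $\tau>1$.

Beran and Feng (2001, Theorem 5) showed that the local polynomial estimator of $g^{(\nu)}$ is asymptotically normal if $E\epsilon_i^4<\infty$, that is, if $\kappa>4$. Finite variance is now known to suffice (Abadir et al. 2014; see also Peligrad and Utev 1997). For partial sums of linear processes with GARCH(1,1) innovations, Zhang et al. (2015) obtained Gaussian limits for $\kappa\ge2$ and stable limits for $\kappa<2$. Peng and Yao (2004) treated trend estimation with independent stable innovations. These results identify limits, but not the speed of convergence to them.

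For dependent sequences with $q\in(2,3]$ moments, Jirak (2016) proved the Berry–Esseen rate $n^{1-q/2}$ for unweighted sums. Dedecker and Merlevède (2011) gave upper bounds for weighted sums of martingale differences, and Götze and Hipp (1983) gave expansions under higher moments. Moment bounds lose information here, because $E|\epsilon_i|^\kappa=\infty$. Matching upper and lower bounds are classical for independent summands (Hall 1982; Hall and Barbour 1984), but we know of none for weighted GARCH sums.

We prove such bounds for all strictly stationary models (1.3) with a non-zero ARCH part, with constants that do not depend on the weights. They give a necessary and sufficient condition for asymptotic normality of the estimator and the exact order of the approximation error. They also show an effect that the limit theorem hides. If the equivalent kernel has a jump, which is typical at the ends of the sample, antipersistence can make the exponent of the rate arbitrarily small, even when $\kappa>4$.

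Section 2 defines the estimator. Section 3 represents weighted GARCH sums as normal scale mixtures. The main results are in Section 4, and their limitations are discussed in Section 5. The Appendix contains the proofs.

## 2. The estimator

Fix integers $0\le\nu\le p$, a bandwidth $b$ and a weight function $K$. The estimator $\hat g^{(\nu)}(t)=\sum_iw_iY_i$ is the $\nu$th derivative at $t$ of the polynomial $P$ of degree at most $p$ that minimizes $\sum_i\{Y_i-P(t_i)\}^2K((t_i-t)/b)$. Put $N=nb$.

**Assumption 1.** $K$ is a symmetric density, continuously differentiable on $[-1,1]$ and zero elsewhere. Moreover $b\to0$ and $N\to\infty$. The point $t$ is fixed in $(0,1)$, or equals $c_-b$, or equals $1-c_+b$, with a fixed $c_\pm\in[0,1]$.

Any of $c_-,c_+$ not specified in this way is set to 1. On the window $i_-\le i\le i_+$ of indices with $|t_i-t|\le b$, the normal equations give
$$w_i=N^{-1}b^{-\nu}K_n((t_i-t)/b),\tag{2.1}$$
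where $K_n$ is $K$ times a polynomial of degree at most $p$. By Riemann approximation, its coefficients converge at rate $O(1/N)$. The limit of $K_n$, restricted to $[-c_-,c_+]$ and extended by zero, is the equivalent kernel $K^*$.

We say that $K^*$ *has a jump* if $K^*(-c_-)\ne0$ or $K^*(c_+)\neq0$. This holds, for example, if $\nu=0$, $t\in\{0,1\}$ and $K(0)>0$. Define
$$f(x)=-c_*\int(y-x)^\delta 1\{y>x\}\,dK^*(y),\qquad c_*=\frac{\psi(1)}{\phi(1)\Gamma(1+\delta)},\tag{2.2}$$
where $dK^*$ includes the jumps. This is a non-zero multiple of the fractional integral of $K^*$ of order $\delta$. Its Fourier transform has modulus proportional to $|u|^{-\delta}|\widehat{K^*}(u)|$, so $f\neq0$.

## 3. Auxiliary results

**Assumption 2.** The $z_i$ are i.i.d. $N(0,1)$. The coefficients in (1.3) are non-negative, $r\ge1$, $\alpha_0,\alpha_r>0$, and $\beta_s>0$ if $s\ge1$. The process $(\epsilon_i)$ is the strictly stationary solution of (1.3), which is assumed to exist.

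Constants $c,C>0$ and $\rho\in(0,1)$ may change from line to line. We use two known facts.

**(F1)** (Bougerol and Picard 1992; Francq and Zakoïan 2010, Chapter 2.) We have $\sum\beta_j<1$ and $h_i=\omega+\sum_{m\ge1}\lambda_m\epsilon_{i-m}^2$, where
$$\omega=\frac{\alpha_0}{1-\sum\beta_j},\qquad\sum_{m\ge1}\lambda_mx^m=\frac{\sum_{j\ge1}\alpha_jx^j}{1-\sum\beta_jx^j}.$$
Thus $0\le\lambda_m\le C\rho^m$ and $\lambda_r>0$. The state $\mathbf V_i=(\epsilon_i^2,\dots,\epsilon_{i-r+1}^2,h_i,\dots,h_{i-s+1})^T$ satisfies $\mathbf V_i=\mathbf M_i\mathbf V_{i-1}+\alpha_0\mathbf b_i$, where $\mathbf M_i,\mathbf b_i$ are non-negative functions of $z_i^2$.

**(F2)** (Basrak et al. 2002.) The convex function $x\mapsto\lim_m m^{-1}\log E\|\mathbf M_m\cdots\mathbf M_1\|^{x/2}$ has a unique positive zero $\kappa$ and is negative on $(0,\kappa)$. For some $C_0>0$,
$$P(|\epsilon_0|>x)\sim C_0x^{-\kappa}.$$
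If $\kappa<4$, then for each $M$ the measures $x^\kappa P\{x^{-1}(\epsilon_0,\dots,\epsilon_M)\in\cdot\}$ converge vaguely, away from the origin, to a measure $\mu_M$.

At $x=2$ the function in (F2) is the logarithm of the spectral radius of $E\mathbf M_1$, which has the sign of $\tau-1$. This gives the relation between $\kappa$ and $\tau$ stated above; see also Laurini et al. (2019, Theorem 3.4). For $\tau<1$, put $\sigma^2=E\epsilon_0^2=\alpha_0/(1-\tau)$.

Let $\chi(x)=\min(x^2,4)$. Call a non-zero sequence $a=(a_j)_{j\in\mathbb Z}$ *admissible* if $\sum_jE\chi(a_j\epsilon_0)<\infty$. Given $(|\epsilon_j|)$, the signs of the $\epsilon_j$ are independent and symmetric. Hence $S(a)=\sum_ja_j\epsilon_j$ converges almost surely for admissible $a$, and conditional Jensen gives
$$E\chi(S(a))\le\sum_jE\chi(a_j\epsilon_0).\tag{3.1}$$

Take independent $N(0,1)$ variables $Z$, $\xi_i$ and $\xi_{j,i}$, $j>i$. Put $G_{i,i}=1$, $G_{j,i}=0$ for $j<i$, and
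$$G_{j,i}=\sum_{m\ge1}\ \sum_{i=i_0<\dots<i_m=j}\ \prod_{l=1}^m\lambda_{i_l-i_{l-1}}^{1/2}\xi_{i_l,i_{l-1}},\qquad j>i.$$

**Theorem 1.** *Under Assumption 2, the process $(\omega^{1/2}\sum_iG_{j,i}\xi_i)_j$ has the law of $(\epsilon_j)$. For every admissible $a$ there is a variable $Q\ge0$, independent of $Z$, such that $S(a)\overset d=Q^{1/2}Z$. If $a$ has finite support, one may take*
$$Q=\sum_i\eta_i^2,\qquad\eta_i=\omega^{1/2}\sum_ja_jG_{j,i}.\tag{3.2}$$

**Remark 1.** Writing ARCH models as autoregressions with random coefficients is an old idea (Tsay 1987; Bera et al. 1992; Klüppelberg and Pergamenchtchikov 2004). So is measuring the non-normality of a scale mixture by the spread of the mixing variable (Keilson and Steutel 1974; Hall 1979). Our work lies in finding the exact order of that spread, uniformly in $a$.

## 4. Main results

### 4.1. A two-sided bound for weighted sums

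For admissible $a$, define the scale $A(a)>0$ and the number $L(a)\in(0,4]$ by
$$\sum_jE\chi\Big(\frac{a_j\epsilon_0}{A(a)}\Big)=1,\qquad L(a)=\sum_jE\Big\{\chi\Big(\frac{a_j\epsilon_0}{A(a)}\Big)^2\Big\}.$$
The first sum decreases continuously and strictly in $A$, from at least 4 to 0, so $A(a)$ is unique. Let $d_K$ and $d_{TV}$ be the Kolmogorov and total variation distances.

**Theorem 2.** *Under Assumption 2, every admissible $a$ satisfies*
$$cL(a)\le\inf_{v>0}d_K\{S(a),N(0,v)\}\le d_{TV}\{S(a)/A(a),N(0,1)\}\le CL(a).\tag{4.1}$$
*If $\tau<1$, the divisor $A(a)$ may be replaced by $\sigma\|a\|_2$. With $p_j=a_j^2/\|a\|_2^2$,*
$$L(a)\asymp\begin{cases}1,&\kappa<2,\\ \{1+\sum p_j\log(1/p_j)\}^{-1},&\kappa=2,\\ \sum p_j^{\kappa/2},&2<\kappa<4,\\ \sum p_j^2\log(e/p_j),&\kappa=4,\\ \sum p_j^2,&\kappa>4.\end{cases}\tag{4.2}$$
*All constants depend only on the GARCH coefficients.*

**Remark 2.** This characterizes the sequences of weights for which a rescaled sum is asymptotically normal. For $\tau<1$ the condition is $\max p_j\to0$. For $\tau=1$ it is that the Shannon entropy of $(p_j)$ diverges. For $\tau>1$ there are no such weights.

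### 4.2. Pointwise results for the estimator

**Assumption 3.** Either $\delta=0$ or $\kappa(1-\delta)>1$.

This says exactly that $(c_m)$ is admissible, so that (1.2) is defined. It is automatic for $\tau\le1$. The stochastic error of the estimator is
$$S_n=\hat g^{(\nu)}(t)-\sum_iw_ig(t_i)=S(a^{(n)}),\qquad a_j^{(n)}=\sum_{i\ge j}w_ic_{i-j}.$$
Put $A_n=\sigma\|a^{(n)}\|_2$ if $\tau<1$, and $A_n=A(a^{(n)})$ otherwise.

For $\kappa=2$ let $R_n=1/\log N$. For $\kappa>2$ let $q=\min(\kappa,4)$ and
$$R_n=(\log N)^{1\{\kappa=4\}}\times\begin{cases}N^{1-q/2}&\text{if $K^*$ has no jump or }\delta>-1/q,\\ N^{1-q/2}\log N&\text{if $K^*$ has a jump and }\delta=-1/q,\\ N^{-q(1/2+\delta)}&\text{if $K^*$ has a jump and }\delta<-1/q.\end{cases}$$

**Theorem 3.** *Let Assumptions 1–3 hold.*

*(i) If $\tau\le1$, then*
$$d_{TV}\{S_n/A_n,N(0,1)\}\asymp\inf_{v>0}d_K\{S_n,N(0,v)\}\asymp R_n.$$
*Moreover $A_n^2\sim\sigma^2\|f\|_2^2b^{-2\nu}N^{2\delta-1}$ if $\tau<1$. If $\tau=1$, the same formula holds with $C_0\log N$ in place of $\sigma^2$.*

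*(ii) If $\tau>1$, then $b^\nu N^{1-\delta-1/\kappa}S_n$ converges in total variation to a non-degenerate symmetric $\kappa$-stable law. No deterministic centring and scaling gives a non-degenerate normal limit.*

Let $k=p+1$ and $g\in C^k[0,1]$. Since the weights reproduce polynomials of degree $p$, Taylor's formula gives the bias $b^{k-\nu}\{\Delta+o(1)\}$, where $\Delta=g^{(k)}(\lim t)\int u^kK^*(u)\,du/k!$. Part (i) therefore yields the following extension of Theorem 5(iv) of Beran and Feng (2001).

**Corollary 1.** *Let Assumptions 1–3 hold, $\tau\le1$, $g\in C^k[0,1]$ and $b^{k-\nu}/A_n\to d\in[0,\infty)$. Then $\{\hat g^{(\nu)}(t)-g^{(\nu)}(t)\}/A_n$ converges in total variation to $N(d\Delta,1)$.*

### 4.3. The leading error term

Let $\varphi$ be the standard normal density.

**Theorem 4.** *Let Assumptions 1–3 hold, with $\tau\le1$ and $\kappa\ne4$. Then, uniformly over Borel sets $D$,*
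$$P(S_n/A_n\in D)=\int_D\{\varphi(x)+R_ne(x)\}\,dx+o(R_n),$$
*where $e\in L^1$ has Fourier transform*
$$\hat e(u)=\begin{cases}(u^2\log|u|-\theta u^2)\exp(-u^2/2),&\kappa=2,\\ \theta|u|^{\min(\kappa,4)}\exp(-u^2/2),&\kappa>2.\end{cases}$$
*The constant $\theta$ does not depend on the bandwidth sequence. It is positive if $\kappa>2$.*

**Remark 3.** Suppose $\kappa>4$, as Beran and Feng do. Then $e=\theta\varphi^{(4)}$, so
$$P(|S_n|\le xA_n)-P(|Z|\le x)=-2\theta R_n(x^3-3x)\varphi(x)+o(R_n).$$
The normal 95% interval for $E\hat g^{(\nu)}(t)$ thus eventually undercovers. The deficit has order $N^{-1}$ for a continuous $K^*$, but $N^{-2-4\delta}$ if $K^*$ has a jump and $\delta<-1/4$.

## 5. Final remarks

The proofs use the normality of $z_i$ through Theorem 1, and we make no claim for other noise distributions. For $\kappa=4$ we have found the order of the error but not its leading term. Finally, $A_n$ depends on the model parameters. The effect of estimating them is not covered, and studentized statistics may have different rates.

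## Appendix: Proofs of theorems

**Proof of Theorem 1.** Splitting each path at its last step gives
$$G_{j,i}=\sum_{i\le l<j}\lambda_{j-l}^{1/2}\xi_{j,l}G_{l,i}.$$
Put $G_m=G_{m,0}$. Given $G_0,\dots,G_{m-1}$, the variable $G_m$ is $N(0,\sum_l\lambda_lG_{m-l}^2)$. So $(G_m)$ has the law of the recursion (1.3) with $\alpha_0=0$, started from the state $(1,0,\dots,0)^T$. By (F2),
$$E|G_m|^\gamma\le C\rho^m\qquad(0<\gamma<\kappa),\tag{A.1}$$
with constants depending on $\gamma$. The series in the theorem therefore converge absolutely, and their sums satisfy
$$\epsilon_j=\omega^{1/2}\xi_j+\sum_{l<j}\lambda_{j-l}^{1/2}\xi_{j,l}\epsilon_l.\tag{A.2}$$

The sums restricted to $i\ge m$ satisfy (A.2) for $j\ge m$ and vanish for $j<m$. They thus have the law of (1.3) started at time $m-1$ from a fixed state. The influence of that state vanishes as $m\to-\infty$, by (F2). This proves the first assertion.

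For finitely supported $a$ we have $S(a)=\sum\eta_i\xi_i$, and conditioning on the $\xi_{j,i}$ proves (3.2). For general $a$, the truncated sums converge. Hence so do the Laplace transforms of their mixing variables, and we take $Q$ to be the limit in law. ∎

From now on $\epsilon_j$ denotes this version. Reversing time shows that $(G_{j,j-m})_{m\ge0}\overset d=(G_m)_{m\ge0}$.

For finitely supported $a$, splitting paths at their first step gives
$$\eta_i=\omega^{1/2}a_i+\sum_{j>i}\lambda_{j-i}^{1/2}\xi_{j,i}\eta_j.$$
With $\mathcal G_i=\sigma(\xi_{j,l}:l\ge i)$, it follows that
$$\eta_i\mid\mathcal G_{i+1}\sim N(\omega^{1/2}a_i,H_i),\qquad H_i=\sum_{m\ge1}\lambda_m\eta_{i+m}^2.\tag{A.3}$$

If $A(a)=1$, then $E\chi(a_j\epsilon_0)\le1$, so $\sup|a_j|\le C_1$ for a constant $C_1$. For $|x|\le C_1$ and $m=1,2$, integrating the tail in (F2) gives
$$E\{\chi(x\epsilon_0)^m\}\asymp|x|^{\min(\kappa,2m)}\{\log(e+1/|x|)\}^{1\{\kappa=2m\}}.\tag{A.4}$$

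In the next two lemmas $\kappa\ge2$, $a$ has finite support and $\sup|a_j|\le C_1$. We write
$$\ell=\sum_jE\{\chi(a_j\epsilon_0)^2\},\qquad W=\sum_m|G_m|,\qquad\tilde\eta_i=\omega^{1/2}\sum_j|a_jG_{j,i}|.$$

**Lemma A.1.** *For $m=4$, and also for $m=3$ if $\kappa=2$,*
$$\sum_iE\min(\tilde\eta_i^m,\tilde\eta_i)+\sum_jE\min(|a_jW|^m,|a_jW|)\le C\ell.\tag{A.5}$$
*Furthermore, uniformly in $x\ge1$,*
$$\sum_iE\{\chi(\eta_i)^2\}\asymp\ell,\qquad\sum_iP(|\eta_i|>x)\asymp x^{-\kappa}\sum_j|a_j|^\kappa.\tag{A.6}$$

*Proof.* Let $G^*=\max_m|G_m|\ge1$. We first show that
$$c\min(1,x^{-\kappa})\le P(G^*>x)\le P(W>x)\le Cx^{-\kappa}.\tag{A.7}$$
Since $\epsilon_0\overset d=(\omega\sum G_m^2)^{1/2}Z$, we have $P(G^*>x)\le Cx^{-\kappa}$.

Let $v_m$ be the square root of the norm of the state of the recursion for $G_m$. Then $|G_m|\le v_m\le CG^*$. As $\kappa>1$, (F2) bounds the conditional mean of $\sum_{l\ge m}v_l$, given the states up to time $m$, by $Cv_m$. Put $W'=\sum v_m$. Following Garsia (1973), stop when the partial sum first exceeds $x$. This gives
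$$xP(W'>2x)\le E(W'-x)_+\le CE(G^*;W'>x)\le CP(W'>x)^{1-1/\kappa}.$$
Thus $u(x)=x^\kappa P(W'>x)$ satisfies $u(2x)\le Cu(x)^{1-1/\kappa}$, and so is bounded. This is the upper bound in (A.7).

For the lower bound, use $\sum G_m^2\le G^*W\le W^2$. For any $y>1$,
$$P(|\epsilon_0|>x)\le P(\omega^{1/2}W|Z|>yx)+P(\omega^{1/2}W|Z|>x,|Z|>y)+P(\omega^{1/2}y^2G^*>x).$$
The first two terms are at most $Cx^{-\kappa}\{y^{-\kappa}+E(|Z|^\kappa;|Z|>y)\}$. A large fixed $y$ completes the proof of (A.7).

Next, $\eta_i\overset d=\omega^{1/2}\sum_ma_{i+m}G_m$, and similarly for $\tilde\eta_i$. Let $F$ be non-decreasing on $[0,\infty)$ with $F(0)=0$. If $F$ is convex, Jensen's inequality with weights $|G_m|/W$, summed over $i$, gives
$$\sum_iEF(\tilde\eta_i)\le\sum_jEF(\omega^{1/2}|a_j|W).$$
The $G_m$, $m\ge1$, have conditionally independent symmetric signs. So, with conditional probability at least $1/2$, the modulus of $\sum_ma_{i+m}G_m$ is at least that of the term at which $G^*$ is attained. Summing over $i$ gives, without convexity,
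$$\sum_iEF(|\eta_i|)\ge\tfrac12\sum_jEF(\omega^{1/2}|a_j|G^*).$$

Apply the first inequality to a convex function comparable to $\min(y^m,y)$ and to $(2y/x-1)_+$. Apply the second to $\chi^2$ and to $1\{y>x\}$. The claims follow from (A.7) and (A.4). ∎

**Lemma A.2.** *If $F$ is Lipschitz on $[0,4]$ and $F(0)=0$, then $\operatorname{var}\sum_lF(\chi(\eta_l))\le C_F\ell$.*

*Proof.* We use resampling, as in Wu (2005). Replace the column $(\xi_{j,i})_{j>i}$ by an independent copy, and mark the resulting variables with a prime. With $\Delta_i=\eta_i-\eta_i'$, we have $\eta_l-\eta_l'=\Delta_iG_{i,l}$ for all $l$.

Let $E_i$ denote expectation given $\mathcal G_i$ and the new column. The variable $G_{i,i-m}$ is independent of both. Take $\gamma=2$ if $\kappa>2$, and $\gamma=3/2$ if $\kappa=2$. By (A.1),
$$J_{i,m}:=E_i\chi(\Delta_iG_{i,i-m})\le C\min(1,\rho^m|\Delta_i|^\gamma).$$
Hence, by (A.5),
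$$\sum_iEJ_{i,m}^2\le C\rho^{m/\gamma}\sum_iE\min(|\Delta_i|^{2\gamma},|\Delta_i|)\le C\rho^{m/\gamma}\ell.$$

Put $I_{i,m}=E_i|\chi(\eta_{i-m})-\chi(\eta'_{i-m})|$. Since
$$|\chi(x)-\chi(y)|\le\chi(x-y)^{1/2}\{\chi(x)^{1/2}+\chi(y)^{1/2}\},$$
two applications of Cauchy–Schwarz give
$$\sum_iEI_{i,m}^2\le4\Big(\sum_iEJ_{i,m}^2\Big)^{1/2}\Big(\sum_lE\{\chi(\eta_l)^2\}\Big)^{1/2}\le C\rho^{m/(2\gamma)}\ell.$$
The martingale difference of $\sum_lF(\chi(\eta_l))$ between $\mathcal G_{i+1}$ and $\mathcal G_i$ has $L^2$ norm at most $C_F\sum_m\|I_{i,m}\|_2$. Orthogonality in $i$ and Minkowski's inequality in $m$ finish the proof. ∎

For a time $T<l$, write $\epsilon_l=\epsilon_l^++\epsilon_l^-$ with $\epsilon_l^+=\omega^{1/2}\sum_{i>T}G_{l,i}\xi_i$. This part is independent of $\mathcal F_T=\sigma(\xi_i,\xi_{i,m}:i\le T)$. It is conditionally normal with smaller variance than $\epsilon_l$, so $E\chi(y\epsilon_l^+)\le E\chi(y\epsilon_0)$.

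**Lemma A.3.** *Let $\kappa<4$ and $j\le T<l$. Then $E|\epsilon_l^-|^\gamma\le C\rho^{l-T}$ for each $0<\gamma<\kappa$, and*
$$E\{\chi(x\epsilon_j)\chi(y\epsilon_l^-)\}\le C\rho^{l-T}|xy|^{\kappa/2},\tag{A.8}$$
$$E\{\chi(x\epsilon_j)\chi(y\epsilon_l)\}\le2E\chi(x\epsilon_0)E\chi(y\epsilon_0)+C\rho^{l-j}|xy|^{\kappa/2}.\tag{A.9}$$

*Proof.* By (A.2),
$$\epsilon_l^-=\sum_{T<i\le l}G_{l,i}\zeta_i,\qquad\zeta_i=\sum_{m\le T}\lambda_{i-m}^{1/2}\xi_{i,m}\epsilon_m.$$
Let $V^2=\epsilon_j^2+\sum_{m\le T}\rho^{T-m}\epsilon_m^2$. A union bound gives $P(V>x)\le Cx^{-\kappa}$. Given $\mathcal F_T$, the variable $\zeta_i$ is centred normal with variance at most $C\rho^{i-T}V^2$, and is independent of $G_{l,i}$. So (A.1) gives, with a new $\rho$,
$$E(|\epsilon_l^-|^\gamma\mid\mathcal F_T)\le C\rho^{l-T}V^\gamma.$$
This proves the first claim.

For $\gamma=\kappa/2$ we have $\chi(x)\le C|x|^\gamma$. Also $E\{\chi(xV)|xV|^\gamma\}\le C|x|^\kappa$, because $\gamma<\kappa<\gamma+2$. This proves (A.8). Taking $T=j$ and using $\chi(x+y)\le2\chi(x)+2\chi(y)$ gives (A.9). ∎

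**Lemma A.4.** *Let $a$ be admissible with $A(a)=1$. Put $L=L(a)$ and $U=\min(Q-1,1)$. For every $\kappa>0$,*
$$EU^2+|EU|\le CL,\qquad\inf_{v>0}E\min\{1,(Q/v-1)^2\}\ge cL.\tag{A.10}$$

*Proof.* The inequalities involve bounded continuous functions of $Q$, and $A$ and $L$ converge under truncation of $a$. We may therefore assume finite support.

*Step 1: the upper bound.* If $\kappa<2$, then $L\asymp1$ by (A.4), and there is nothing to prove. Let $\kappa\ge2$ and $\bar Q=\sum\chi(\eta_i)$. By Lemmas A.1 and A.2,
$$P(Q\ne\bar Q)\le C\sum|a_j|^\kappa\le CL,\qquad\operatorname{var}\bar Q\le CL.$$

We claim that $|E\bar Q-1|\le CL$. Take numbers $x_m$ with $\tilde x=\sum|x_m|$, and independent symmetric signs. The three quantities
$$E\chi\Big(\sum\pm x_m\Big),\qquad\sum\chi(x_m),\qquad\chi(\|x\|_2)$$
coincide if $\tilde x\le2$, and always lie in $[0,2\tilde x]$. Apply this to the columns and to the rows of the array $(\omega^{1/2}a_jG_{j,i})$. Put $s_j^2=\omega a_j^2\sum_iG_{j,i}^2$. By (A.5), both $E\bar Q$ and $\sum_jE\chi(s_j)$ are within $CL$ of $\sum_{j,i}E\chi(\omega^{1/2}a_jG_{j,i})$.

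Now $a_j\epsilon_j\overset d=s_jZ$ and $|E\chi(xZ)-\chi(x)|\le C\chi(x)^2$. By (A.5) again, $\sum E\chi(s_j)$ is within $CL$ of $\sum E\chi(a_j\epsilon_j)=1$. This proves the claim.

Consequently $E(\bar Q-1)^2\le CL$. Since $0\le y-\min(y,1)\le y^2$, the upper bound in (A.10) follows.

*Step 2: large values of $Q$.* By (3.1) and (A.4), $E\chi(S(a)/x)\le Cx^{-\min(\kappa,1)}$ for $x\ge1$. So there is a constant $K_0\ge1$ with $P(Q\le K_0)\ge1/2$. This proves the lower bound for $v\ge2K_0$. For $v<2K_0$ it is sufficient that
$$P(Q>4K_0)\ge cL.\tag{A.11}$$

Let $\kappa<2$. Then $\sum|a_j|^\kappa\asymp1$. For $x\ge2$, the number of $j$ with $|a_j\epsilon_j|>x$ has mean at least $cx^{-\kappa}$. By (A.9), its second moment is at most $C$. Cauchy–Schwarz and sign symmetry give $P(|S(a)|>x)\ge cx^{-2\kappa}$. On the other hand,
$$P(|S(a)|>x)\le P(Q>4K_0)+P(2K_0^{1/2}|Z|>x).$$
A large fixed $x$ proves (A.11).

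Let $\kappa\ge2$, $x=2K_0^{1/2}$ and $J=\sum_i\{\chi(\eta_i/x)-1\}_+$. Lemmas A.1 and A.2, applied to $a/x$, give $EJ\ge c\sum|a_j|^\kappa$ and $EJ^2\le CL$. Hence
$$P(Q>4K_0)\ge P(J>0)\ge c\Big(\sum|a_j|^\kappa\Big)^2\Big/L.$$
This proves (A.11) for $\kappa<4$. It also does so for $\kappa\ge4$ when $L$ is bounded away from zero, because $\sum a_j^2\le C$ then forces $\max|a_j|\ge c$.

*Step 3: $\kappa\ge4$ and $L$ small.* In this step $o(L)$ refers to $L\to0$, uniformly in $a$. By (A.4), $\sum|a_j|^\kappa=o(L)$. By (A.6) and (F2), so are $P(Q\neq\bar Q)$, $E(Q-\bar Q)$ and
$$\sigma^2\|a\|_2^2-1=\sum_jE(a_j^2\epsilon_0^2-4)_+.\tag{A.12}$$

By (A.3), the variables $D_i=\eta_i^2-\omega a_i^2-H_i$ are martingale differences in decreasing $i$. With $\Lambda=\sum\lambda_m<1$, we have $\sum H_i=\Lambda Q$. Hence
$$T:=\sum_iD_i=(1-\Lambda)(Q-\sigma^2\|a\|_2^2).\tag{A.13}$$
Conditionally on $\mathcal G_{i+1}$, $D_i$ has the law of $2(\omega H_i)^{1/2}a_iZ+H_i(Z^2-1)$. So $P(D_i\ge H_i\mid\mathcal G_{i+1})\ge c$.

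Let $\Psi(x)=x^2$ for $|x|\le1$ and $\Psi(x)=2|x|-1$ otherwise. The remainder $\Psi(x+y)-\Psi(x)-\Psi'(x)y$ is non-negative, and is at least $\min(y^2,1/4)$ if $|x|\le1/2$. Put $T_i=\sum_{l\ge i}D_l$ and $J'=\sum\chi(\eta_i)^2$. Since $H_i\ge\lambda_r\eta_{i+r}^2$,
$$E\Psi(T)\ge c\sum_iE\big[1\{|T_{i+1}|\le\tfrac12\}\min(1,H_i^2)\big]\ge c\big\{E\min(1,J')-P(\sup_i|T_i|>\tfrac12)\big\}.$$
By Doob's inequality, the last probability is at most $4E\Psi(T)$. Lemmas A.1 and A.2 give $EJ'\ge cL$ and $EJ'^2\le CL$. Using $J'\le x\min(1,J')+J'^2/x$ with a large fixed $x$, we get $E\min(1,J')\ge cL$. Hence $E\Psi(T)\ge cL$.

Now $\Psi$ is Lipschitz, and $\Psi(y)\le2x\min(1,y^2)+2y^2/x$ for $x\ge1$. So, for fixed $x$,
$$cL\le E\Psi(\bar Q-1)+o(L)\le2xEU^2+CL/x+o(L).$$
A large $x$ gives $EU^2\ge cL$. Since $|EU|\le CL$, also $\operatorname{var}U\ge cL$ for small $L$. Finally, for $v<2K_0$,
$$E\min\{1,(Q/v-1)^2\}\ge cE\{U-\min(v-1,1)\}^2\ge c\operatorname{var}U.\qquad∎$$

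**Proof of Theorem 2.** Scale $a$ so that $A(a)=1$. Let $\varphi_v$ be the $N(0,v)$ law, with $\varphi_0$ the point mass at zero. The map $v\mapsto\varphi_v$ is smooth from $(0,\infty)$ to $L^1$. Let $\dot\varphi$ be its derivative at 1. Then
$$\|\varphi_{1+y}-\varphi_1-\min(y,1)\dot\varphi\|_{TV}\le C\min(1,y^2),\qquad y\ge-1.\tag{A.14}$$
Averaging over $y=Q-1$ and using (A.10) gives the upper bound in (4.1).

For the lower bound, take $F(x)=x^2\exp(-x^2)$, which has bounded variation. The function $EF(y^{1/2}Z)=y(1+2y)^{-3/2}$ vanishes at 0 and at infinity, and has a unique, non-degenerate maximum at $y=1$. So, for all $v>0$,
$$Cd_K\{S(a),N(0,v)\}\ge EF(Z)-EF(S(a)/v^{1/2})\ge cE\min\{1,(Q/v-1)^2\}\ge cL(a).$$

For $\kappa>2$, the quantity (A.12) is $O(L(a))$, which justifies the alternative normalization.

For $\kappa\ne2$, (4.2) is immediate from (A.4). For $\kappa=2$, put $y=\|a\|_2^{-2}$. Then (A.4) gives $L(a)\asymp1/y$, so $y\ge c$, and
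$$y\asymp\sum p_j\log(e+y/p_j)\asymp\log(e+y)+\sum p_j\log(1/p_j).$$
Hence $y\asymp1+\sum p_j\log(1/p_j)$. ∎

We turn to the weights of the estimator. Put $\tilde a_j=b^\nu N^{1-\delta}a_j^{(n)}$ and $f_n(x)=\tilde a_{\lfloor nt+Nx\rfloor}$.

**Lemma A.5.** *Let Assumption 1 hold, and let $q>0$ satisfy $\delta=0$ or $q(1-\delta)>1$.*

*(i) If $K^*$ has no jump or $q\delta>-1$, then $f_n\to f$ in $L^q$, so $\sum|\tilde a_j|^q\sim N\|f\|_q^q$.*

*(ii) Otherwise $\sum|\tilde a_j|^q$ is asymptotic to a positive multiple of $N\log N$ if $q\delta=-1$, and of $N^{-q\delta}$ if $q\delta<-1$.*

*(iii) For every continuous, even, $q$-homogeneous $\Theta$ on $\mathbb R^{M+1}$, the ratio $\sum_j\Theta(\tilde a_j,\dots,\tilde a_{j+M})/\sum_j|\tilde a_j|^q$ has a limit that does not depend on the bandwidth sequence.*

*Proof.* Let $\bar c_m=c_0+\dots+c_m$, with $\bar c_m=0$ for $m<0$. These are the coefficients of $(1-x)^{-1-\delta}\psi(x)/\phi(x)$, so $\bar c_m\sim c_*m^\delta$. With $k_i=K_n((t_i-t)/b)$, summation by parts gives
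$$N^\delta\tilde a_j=k_{i_+}\bar c_{i_+-j}-k_{i_-}\bar c_{i_--1-j}+\sum_{i_-\le i<i_+}(k_i-k_{i+1})\bar c_{i-j}.\tag{A.15}$$
Here $k_{i_\pm}=K^*(\pm c_\pm)+O(1/N)$ and $k_i-k_{i+1}=O(1/N)$. Thus $f_n\to f$ almost everywhere.

On $[-3,3]$, the last sum in (A.15) contributes a bounded function to $f_n$. For $x>3$ we have $f_n=0$. For $x<-3$ we have $|f_n(x)|\le C|x|^{\delta-1}$, since $c_m=O(m^{\delta-1})$; if $\delta=0$ the decay is exponential. In case (i), the first two terms of (A.15) contribute a function bounded in $L^{q'}[-3,3]$ for some $q'>q$. Uniform integrability proves (i).

In case (ii), the same bounds show that $\tilde a$ is a sum of three sequences. Two are separated translates of
$$\pm K^*(\pm c_\pm)N^{-\delta}\big(\bar c_{-j}1\{-j\le N/2\}\big)_j,$$
and the $q$th powers of the third sum to $O(N)$. As $\sum_{m\le N/2}|\bar c_m|^q$ is asymptotic to $|c_*|^q\log N$ or converges, (ii) follows.

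For (iii), the numerator is uniformly continuous on bounded subsets of $\ell^q$, by continuity and homogeneity. In case (i), and also when $q\delta=-1$, we have $\sum|\tilde a_{j+1}-\tilde a_j|^q=o(\sum|\tilde a_j|^q)$. The limit is then $\Theta(1,\dots,1)$. In the remaining case, the decomposition above gives the limit $\sum_j\Theta(\bar c_{-j},\dots,\bar c_{-j-M})/\sum_m|\bar c_m|^q$. ∎

The next lemma adapts the telescoping method of Bartkiewicz et al. (2011) to unequal weights and to second-order terms.

**Lemma A.6.** *Let $\kappa<4$. For each $M$ there is a continuous, even, $\kappa$-homogeneous function $\Theta_M$ such that, when $\max|a_j|\to0$ and $\sum E\chi(a_j\epsilon_0)$ stays bounded,*
$$E\cos S(a)=\exp\Big\{-\tfrac12\sum_jE\chi(a_j\epsilon_0)-\sum_j\Theta_M(a_j,\dots,a_{j+M})\Big\}+\{O(\rho^M)+o(1)\}\sum_j|a_j|^\kappa.$$
*The constant in $O(\rho^M)$ does not depend on $M$.*

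*Proof.* By truncation, assume finite support. Fix $\gamma$ with $\kappa/2<\gamma<\min(\kappa,2)$. Then $E\chi(x\epsilon_0)\le C|x|^\gamma$ and $\sum|a_j|^{2\gamma}=o(\sum|a_j|^\kappa)$.

Put $y_l=\cos(a_l\epsilon_l)$ and $F_j=E\prod_{l\ge j}y_l$. By sign symmetry, $F_{-\infty}=E\cos S(a)$. We have $0\le1-y_j\le\chi(a_j\epsilon_j)/2$ and
$$F_{j+1}-F_j=E\Big\{(1-y_j)\prod_{l>j}y_l\Big\}.$$
We modify the right-hand side in three steps.

First, delete the factors with $j+M<l\le j+2M$. By (A.9), each deletion costs at most $C|a_ja_l|^\gamma+C\rho^{l-j}|a_ja_l|^{\kappa/2}$.

Second, for $l>j+2M$ replace $\epsilon_l$ by $\epsilon_l^+$, with $T=j+M$. We have
$$|\cos(x+y)-\cos y|\le\chi(x)+\chi(x)^{1/2}\chi(y)^{1/2}.$$
By (A.8) and Cauchy–Schwarz, each replacement costs at most $C\rho^{(l-T)/2}|a_ja_l|^{\kappa/2}$.

Third, the expectation now factorizes. Its first factor is
$$d_j=E\{(1-y_j)y_{j+1}\cdots y_{j+M}\}=O(|a_j|^\gamma).$$
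By the first claim of Lemma A.3, its second factor differs from $F_{j+1}$ by at most $C_M\sum_{l>j}\rho^{(l-j)/2}|a_l|^\gamma$.

Thus $F_j=(1-d_j)F_{j+1}+r_j$, where, with a new $\rho$,
$$\sum|r_j|\le\{C\rho^M+o(1)\}\sum|a_j|^\kappa.$$
Also $\sum|d_j|\le\frac12\sum E\chi(a_j\epsilon_0)$ and $\sum d_j^2=o(\sum|a_j|^\kappa)$. Iterating gives $F_{-\infty}=\exp(-\sum d_j)$ up to the stated error.

Finally, $d_j-\frac12E\chi(a_j\epsilon_0)=E\Gamma_M(a_j\epsilon_0,\dots,a_{j+M}\epsilon_M)$, where
$$\Gamma_M(x)=(1-\cos x_0)\cos x_1\cdots\cos x_M-\tfrac12\chi(x_0).$$
This function is continuous and $O(\min(1,\|x\|^4))$. Put
$$\Theta_M(x)=\int\Gamma_M(x_0y_0,\dots,x_My_M)\,\mu_M(dy).$$
As $\kappa<4$, (F2) gives $E\Gamma_M(x_0\epsilon_0,\dots,x_M\epsilon_M)=\Theta_M(x)+o(\|x\|^\kappa)$ as $x\to0$. The error is uniform in the direction of $x$, because the integrands are equicontinuous on compact sets and have a common bound. ∎

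For $\kappa<4$, let $a=a^{(n)}/A_n$ and $\ell_n=\sum|a_j|^\kappa$. By Lemma A.5(i) with $q=\min(\kappa,2)$ and (A.4), $\max|a_j|\to0$. Let $\theta_M$ be the limit in Lemma A.5(iii) for $\Theta_M$. Comparing Lemma A.6 for two values $M,M'$ gives $|\theta_M-\theta_{M'}|\le C(\rho^M+\rho^{M'})$, since the exponents there are bounded. So $\theta_M$ has a limit $\theta_\infty$, and for every $u$,
$$E\cos(uS_n/A_n)=\exp\Big\{-\tfrac12\sum_jE\chi(ua_j\epsilon_0)-\theta_\infty|u|^\kappa\ell_n\Big\}+o(\ell_n).\tag{A.16}$$

**Proof of Theorem 3.** (i) Lemma A.5 gives $\|a^{(n)}\|_2^2\sim\|f\|_2^2b^{-2\nu}N^{2\delta-1}$. For $\kappa>2$ and $\kappa\ne4$, that lemma and (4.2) give $L(a^{(n)})\asymp R_n$.

For $\kappa=4$, note that $\max p_j\le N^{-c}$ for large $N$, by (A.15). The terms with $p_j<N^{-2}$ contribute $O(N^{-2}\log N)$ to (4.2). So $L(a^{(n)})\asymp\log N\sum p_j^2\asymp R_n$.

For $\kappa=2$, the functions $f_n$ are bounded in $L^q$ for all $q$ near 2. Hence $\sum p_j\log(1/p_j)=\log N+O(1)$ and $L(a^{(n)})\asymp1/\log N$. Moreover $E\chi(x\epsilon_0)\sim C_0x^2\log(1/x^2)$ as $x\to0$. The equation defining $A_n$ therefore gives $A_n^2\sim C_0\|a^{(n)}\|_2^2\log N$. In all cases Theorem 2 completes the proof.

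(ii) Here $E\chi(x\epsilon_0)\sim c'|x|^\kappa$ as $x\to0$, with $c'>0$. So $\ell_n\to1/c'$, and $A_n$ is asymptotic to a positive multiple of $b^{-\nu}N^{\delta-1+1/\kappa}$. By (A.16), the characteristic function of $S_n/A_n$ tends to $\exp(-\theta'|u|^\kappa)$ for some $\theta'\ge0$. By (A.11), $\theta'>0$.

The mixing variables thus converge in law to a strictly positive stable variable. Since $v\mapsto\varphi_v$ is continuous into $L^1$ on $(0,\infty)$, the mixtures converge in total variation. The last assertion follows from convergence of types. ∎

**Proof of Theorem 4.** Let $Q_n$ be the mixing variable of $S_n/A_n$. We first prove that, for each $u$,
$$e_n(u):=R_n^{-1}\{E\exp(-u^2Q_n/2)-\exp(-u^2/2)\}\to\hat e(u).\tag{A.17}$$

If $\kappa=2$, the function $y\mapsto\chi(uy)-u^2\chi(y)$ is bounded and vanishes near zero. Its integral against $2y^{-3}dy$ over $(0,\infty)$ is $-2u^2\log|u|$. So (F2) gives
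$$\sum_jE\chi(ua_j\epsilon_0)=u^2-2C_0\ell_nu^2\log|u|+o(\ell_n).$$
Since $C_0\ell_n\sim1/\log N$, (A.16) implies (A.17).

If $2<\kappa<4$, then for a constant $c'$,
$$\sum_jE\chi(ua_j\epsilon_0)=u^2-\sum_jE(u^2a_j^2\epsilon_0^2-4)_+=u^2-c'|u|^\kappa\ell_n+o(\ell_n).$$
The ratio $\ell_n/R_n$ converges by Lemma A.5, and (A.17) follows again.

If $\kappa>4$, choose $2<\gamma<\min(3,\kappa/2)$. By (A.1), $\|\eta_i\|_{2\gamma}\le C\sum_m\rho^m|a_{i+m}|$. The inequalities of Burkholder, Minkowski and Young, applied to (A.13), give
$$\|Q_n-1\|_\gamma^2\le C\sum_i\|D_i\|_\gamma^2\le C\sum_ja_j^4=O(R_n).$$
This bound extends to infinite support by Fatou's lemma. As $EQ_n=1$, Taylor's formula yields
$$E\exp\{-u^2(Q_n-1)/2\}=1+\tfrac18u^4\operatorname{var}Q_n+o(R_n).$$
Computing the fourth cumulant of $S_n/A_n$ in two ways gives
$$3\operatorname{var}Q_n=(E\epsilon_0^4-3\sigma^4)\sum_ja_j^4+6\sum_{m\ge1}\operatorname{cov}(\epsilon_0^2,\epsilon_m^2)\sum_ja_j^2a_{j+m}^2.$$
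The covariances decay geometrically (He and Teräsvirta 1999). So Lemma A.5 shows that $\operatorname{var}Q_n/R_n$ converges, which proves (A.17).

It remains to pass from (A.17) to total variation. Put $U_n=\min(Q_n-1,1)$. By (A.10), and by (A.12) when $\kappa>2$, we have $EU_n^2+|EU_n|=O(R_n)$. The measures
$$m_n(dy)=R_n^{-1}\min(1,y^2)P(Q_n-1\in dy)$$
therefore have bounded mass. We show that no mass escapes to $-1$ or to $\infty$.

For $u^2\ge2$, the function
$$y\mapsto\exp\{-u^2(1+y)/2\}-\exp(-u^2/2)\{1-u^2\min(y,1)/2\}$$
is non-negative on $[-1,\infty)$. For large $u$ it exceeds $1/2$ when $1+y\le u^{-2}$. Hence
$$\limsup_nP(Q_n\le u^{-2})/R_n\le2|\hat e(u)|+Cu^2\exp(-u^2/2),$$
which tends to zero as $u\to\infty$.

For $0<u\le1$, expand $\exp\{-u^2(Q_n-1)/2\}$ on the event $\{Q_n\le2\}$, and note that it is below 1 elsewhere. This gives
$$\limsup_nP(Q_n>1+2u^{-2})/R_n\le C\{|\hat e(u)|+u^2\},$$
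which tends to zero as $u\to0$.

Let $k_y$ be the signed measure in (A.14) divided by $\min(1,y^2)$. It is bounded in norm and extends to a continuous map from $(-1,\infty)$ to $L^1$. We have
$$R_n^{-1}(E\varphi_{Q_n}-\varphi_1)=\int k_y\,m_n(dy)+R_n^{-1}(EU_n)\dot\varphi.$$
By the two bounds just proved, every subsequence has a further subsequence along which the right-hand side converges in total variation to an element of $L^1$. By (A.17), every such limit has Fourier transform $\hat e$. This proves the expansion.

For $\kappa>2$, Jensen's inequality gives $e_n\ge0$, so $\theta\ge0$. The lower bound in Theorem 3(i) excludes $\theta=0$. ∎
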